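\documentclass[twocolumn, amssymb, nobibnotes, aps, pra, 10pt]{revtex4-2}
\usepackage{bbm,bm,mathtools,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true, linkcolor=red, citecolor=blue]{hyperref}

\newcommand{\Id}{\mathbbm{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\fF}{\mathfrak{F}}
\newcommand{\LOCC}{\mathrm{LOCC}}
\newcommand{\SEP}{\mathrm{SEP}}
\newcommand{\ALL}{\mathrm{ALL}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\STAB}{STAB}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Estimating Bell and graph diagonal states:\\ an unbounded asymptotic gap between LOCC and separable measurements}
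\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The nodes of a quantum network must characterize their shared states by local operations and classical communication (LOCC). We bound the precision of all such protocols, allowing collective operations on any number of copies and any number of rounds. For the stabilizer generators of an arbitrary graph diagonal state, we prove that Pauli parity checks attain the optimal asymptotic worst-case LOCC risk up to a factor of three. In contrast, fully separable measurements asymptotically attain the quantum Cram\'er-Rao bound at the completely mixed state. For GHZ diagonal states on $m$ nodes, they outperform every LOCC protocol there by a factor between $m/3$ and $m$. For Bell diagonal states, we show that one-way LOCC, two-way LOCC, separable, and global measurements all remain distinct in the limit of many copies. In particular, parity checks are asymptotically minimax among collective one-way protocols, but an explicit collective protocol with three messages beats them.
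\end{abstract}

\maketitle

\section{Introduction}

Nodes that share noisy entangled states have to estimate the noise without bringing their systems together. They can store many copies, process them jointly in each laboratory, and exchange classical messages for as long as they wish. The resulting class of measurements, LOCC, is hard to analyze. Lower bounds on the estimation error therefore usually assume that the copies are measured one at a time, or they enlarge LOCC to the separable measurements or to those with positive partial transpose (PPT).

Kaufmann, Quadeer, and Elkouss~\cite{KQE} studied this problem for Bell diagonal states. They showed that Pauli parity checks have three times the risk permitted by the quantum Cram\'er-Rao bound. They conjectured that these checks are the best LOCC measurements, while expecting some gain from measuring several copies together, and they proposed weighted losses and Greenberger-Horne-Zeilinger (GHZ) states as extensions. Two general questions lie behind these proposals. How much can quantum memory and interaction improve on parity checks? Do separable measurements describe what LOCC can achieve with many copies?

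Separable measurements outperform LOCC in discriminating single copies~\cite{Bennett99,CLMO,CH14}. Cheng, Winter, and Yu~\cite{CWY} asked whether such gaps persist for many copies, and separated separable from PPT measurements in terms of error exponents. In estimation, Matsumoto~\cite{Mat07} showed that LOCC is asymptotically as good as global measurement for entangled pure states, and that communication adds no Fisher information for families of product states. LOCC also attains the Cram\'er-Rao bound for one-parameter families of pure states~\cite{ZZJ}. For graph diagonal states with fidelity above $1/2$, local Bell sampling on two copies is known to be efficient~\cite{Wang25,MES}. Without quantum memory, the cost of estimating Pauli observables has been related to fractional colorings and stable set polytopes~\cite{CGY,Xu26}. We know of no earlier bound that separates collective, interactive LOCC from separable measurements at the leading order of the estimation risk.

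After fixing notation, we reduce the asymptotic risk to the Fisher information at the completely mixed state, which is the worst case for parity checks. We construct a separable measurement that attains the quantum Cram\'er-Rao bound there for all generators of any graph state at once. We then prove that no LOCC protocol improves on parity checks by more than a factor of three. Together these give our main result, Theorem~\ref{thm:graph}, and a gap that grows linearly with the number of nodes. Finally, we return to Bell diagonal states. Theorem~\ref{thm:bell} shows that, in the minimax sense, the conjecture of Ref.~\cite{KQE} is true for collective one-way protocols and false for collective two-way protocols.

\section{Preliminaries}

This section describes the states, the measurement classes, and the figure of merit. Throughout, $N$ is the number of copies, $k\in[N]=\{1,\dots,N\}$ labels a copy, and $X,Y,Z$ are the Pauli matrices.

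\subsection{Bell and graph diagonal states}

Let $G$ be a simple graph on the nodes $[m]$, and let $\Nb(j)$ be the set of neighbors of $j$. Each node holds one qubit of every copy. The graph state of $G$~\cite{HEB} is stabilized by the commuting generators
\begin{equation}
K_j=X^{(j)}\prod_{l\in\Nb(j)}Z^{(l)} .
\end{equation}
With $K_S=\prod_{j\in S}K_j$, the graph diagonal states are
\begin{equation}
\rho(\bm t)=2^{-m}\Bigl(\Id+\sum_{\emptyset\neq S\subseteq[m]}t_SK_S\Bigr).
\end{equation}
They arise from the graph state under Pauli noise. We write $t_j=t_{\{j\}}$, so that $(1-t_j)/2$ is the error rate of the $j$th generator. If $\|\bm t\|_1\le1$, then $\rho(\bm t)$ is a mixture of the states $2^{-m}(\Id\pm K_S)$ and is fully separable.

Up to local unitaries, the complete graph gives the GHZ diagonal states, and a single edge gives the Bell diagonal states
\begin{equation}
\label{eq:bell}
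\rho(\bm t)=\tfrac14(\Id+t_1X\otimes X+t_2Y\otimes Y+t_3Z\otimes Z).
\end{equation}
In the conventional labeling of Eq.~\eqref{eq:bell}, the two generators correspond to $t_1$ and $t_3$.

\subsection{Measurements}

We compare classes $\cC$ of measurements on $\rho(\bm t)^{\otimes N}$. The class $\ALL$ is unrestricted. In $\SEP$, every POVM element is a sum of positive operators that are products over the $m$ nodes. In $\LOCC$, the nodes take turns applying instruments to all their systems and broadcasting the outcomes. The numbers of rounds and outcomes are finite but arbitrary. For two nodes, Alice and Bob, the symbol $\to$ denotes one-way LOCC. All classes allow shared randomness and joint operations across copies.

A \emph{parity check} is specified by an independent set of $G$. Its nodes measure $X$ and the others measure $Z$, which reveals $K_j$ for every $j$ in the set. The frequencies with which parity checks can test the generators form the stable set polytope $\STAB(G)$, the convex hull of the indicator vectors of independent sets. The same measurements are used in graph state verification~\cite{ZH19}.

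We also use the standard \emph{pointer measurement} of an observable $h$. Given $\epsilon>0$, choose a real even function $f$ with smooth, compactly supported Fourier transform $\hat f$, such that $\int f^2=1$ and $\int y^2f^2=\epsilon$. The outcome $y\in\R$ has Kraus operator $f_y=f(y-h)$. Taking matrix elements in an eigenbasis of $h$ gives
\begin{equation}
\label{eq:pointer}
\begin{aligned}
\textstyle\int f_yAf_y\,dy&=\E_u\,e^{iuh}Ae^{-iuh},\\
\textstyle\int y\,f_yAf_y\,dy&=\E_u\,e^{iuh}\tfrac12\{h,A\}e^{-iuh},\\
\textstyle\int y^2f_y^2\,dy&=h^2+\epsilon .
\end{aligned}
\end{equation}
Here $u$ is a bounded symmetric random variable with density proportional to $\hat f^2$. Below, $y$ enters only the final estimate, so it can be rounded to finitely many values at arbitrarily small cost.

\subsection{Estimation risk}

For a weight matrix $W\ge0$, the risk of an estimator is $R(\bm t,\hat{\bm t})=\E[(\hat{\bm t}-\bm t)^\intercal W(\hat{\bm t}-\bm t)]$. For Bell diagonal states, the Hilbert-Schmidt loss of Ref.~\cite{KQE} corresponds to $W=I/4$. The local minimax constant of a class is
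\begin{equation}
c_\cC(W)=\lim_{r\to0}\,\liminf_{N\to\infty}\,N\inf\sup_{\|\bm t\|_1\le r}R(\bm t,\hat{\bm t}),
\end{equation}
where the infimum runs over measurements in $\cC$ and all estimators, biased or not. Since $N\to\infty$ is taken first, a strict inequality between two such constants holds on every sufficiently small fixed neighborhood of $\bm t=0$.

\subsection{Fisher information}

Let $F(\bm t)$ be the Fisher information matrix of a POVM $\{M_x\}$ on $N$ copies, and write $F=F(0)$. Set $\omega_x=M_x/\tr M_x$, and let $H_S$ be the sum of $K_S$ over the copies. Then
\begin{equation}
\label{eq:fisher}
F_{SS'}=\E\bigl[\av{H_S}_\omega\av{H_{S'}}_\omega\bigr],
\end{equation}
where $x$ is drawn at $\bm t=0$. Because $\E\,\omega$ is completely mixed, we obtain the quantum Cram\'er-Rao bound $F\le NI$ and the identity
\begin{equation}
\label{eq:loss}
N-F_{SS}=\E\var_\omega H_S .
\end{equation}
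Any statistic $y$ gives a lower bound, evaluated at $\bm t=0$:
\begin{equation}
\label{eq:cs}
F_{SS}\ge(\partial_{S}\,\E y)^2/\E y^2 .
\end{equation}

The operator $\omega$ is also defined for every partial transcript of an LOCC protocol. It is a product $\alpha^{(1)}\otimes\dots\otimes\alpha^{(m)}$ of $N$-qubit density matrices. It starts at the completely mixed state, only one factor changes in each step, and it is a martingale at $\bm t=0$. The last property holds because the POVM elements of the possible continuations sum to the current one.

\section{Results}

We first express the risk through the Fisher information. The reduction follows standard lines~\cite{GM,Mat10}. Let $\fF_\cC$ be the closure of the set of matrices $F/N$, over all $N$ and all measurements in $\cC$. Repetition and shared randomness make $\fF_\cC$ convex. Random local Pauli measurements contribute a positive definite element $F_0$.

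\begin{lemma}[Risk and information]
\label{lem:risk}
For each of the four classes,
\begin{equation}
c_\cC(W)=\inf\{\tr[WJ^{-1}]:J\in\fF_\cC,\ J>0\}.
\end{equation}
\end{lemma}
\begin{proof}
Let $\|\bm t\|_1\le r<1$. Replacing each copy with probability $r$ by the separable state $\rho(\bm t/r)$ maps $\rho(\bm s)$ to $\rho(\bm t+(1-r)\bm s)$. Each class is closed under this preprocessing, so every measurement in $\cC$ satisfies
\begin{equation}
\label{eq:mix}
(1-r)^2F(\bm t)/N\in\fF_\cC .
\end{equation}
Take a smooth prior on the ball that vanishes at the boundary and has finite Fisher information $J_0$. The van Trees inequality~\cite{GL} states that the average risk of any estimator is at least $\tr[W(\bar F+J_0)^{-1}]$, where $\bar F$ is the prior mean of $F(\bm t)$. For any $\lambda>0$ and large $N$, we have $J_0\le\lambda NF_0$. Hence $(\bar F+J_0)/N\le[(1-r)^{-2}+\lambda]J$ for a positive definite $J\in\fF_\cC$. Letting $\lambda,r\to0$ gives the lower bound.

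Conversely, fix a measurement on $n$ copies with $F>0$. Use $\lceil N^{3/4}\rceil$ copies for a preliminary estimate $\tilde{\bm t}$, projected onto the ball, and apply the measurement to the remaining blocks of $n$ copies. Output $\tilde{\bm t}$ plus $F(\tilde{\bm t})^{-1}$ times the empirical mean of the score at $\tilde{\bm t}$. Given $\tilde{\bm t}$, the bias is $O(\|\tilde{\bm t}-\bm t\|^2)$, whose mean square is $O(N^{-3/2})$. The covariance is $(n/N)[F^{-1}+O(r)+o(1)]$. Both estimates are uniform on a small ball.
\end{proof}

\subsection{Separable measurements}

If the neighbors of node $j$ announce their $Z$ outcomes, then $H_j$ becomes a signed sum of the $X$ operators at node $j$. A pointer measurement of this sum barely disturbs any individual qubit, so node $j$ can measure $Z$ afterwards. Each node would thus like to act after all its neighbors. No causal order allows this, but we show that the corresponding product operators can be completed to a separable POVM.

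\begin{lemma}[Separable measurements, generators]
\label{lem:sep}
For every graph, there is a $J\in\fF_\SEP$ with $J_{jj}=1$ for all $j\in[m]$.
\end{lemma}
\begin{proof}
Fix $\epsilon$ and consider $n$ copies. For signs $z=(z^j_k)$, put
\begin{equation}
\xi^j_k=\prod_{l\in\Nb(j)}z^l_k,\qquad h_j=\frac1{\sqrt n}\sum_k\xi^j_kX^{(j)}_k .
\end{equation}
With $|z^j\rangle$ the $Z$ eigenstate of node $j$, define the positive product operators
\begin{equation}
P_{z,\bm y}=\bigotimes_{j}f(y_j-h_j)\proj{z^j}f(y_j-h_j).
\end{equation}

\emph{Normalization.} By Eq.~\eqref{eq:pointer}, $\sum_z\int P_{z,\bm y}\,d\bm y=\E_{\bm u}A_{\bm u}^{\otimes n}$, where
\begin{equation}
A_{\bm u}=\sum_{z\in\{\pm1\}^m}\bigotimes_j e^{iu_j\xi^jX/\sqrt n}\proj{z^j}e^{-iu_j\xi^jX/\sqrt n}.
\end{equation}
The term linear in $u_j$ vanishes, because $\xi^j$ does not depend on $z^j$ and $\sum_{z^j}[X,\proj{z^j}]=0$. Thus $A_{\bm u}=\Id+O(1/n)$ uniformly in $\bm u$, and $\tr A_{\bm u}=2^m$.

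Let $\{E_x\}$ be the product POVM in which each node measures a uniformly random Pauli operator on one copy. Its $6^m$ elements have equal traces and span the Hermitian matrices. We can therefore write $A_{\bm u}=\sum_x[1+b_{\bm u}(x)/n]E_x$, with $\sum_xb_{\bm u}(x)=0$ and $|b_{\bm u}|\le C$ for a constant $C$ independent of $n$.

Now take $N=n+\lceil\sqrt n\rceil$ copies and a uniformly random test set $T$ of $\lceil\sqrt n\rceil$ of them. Measure $\{E_x\}$ on $T$. The test passes if the empirical distribution is within $\eta=n^{-1/8}$ of uniform in the $1$-norm. Let $\Pi_T$ be the separable POVM element of this event. The operators $\Pi_T\otimes P_{z,\bm y}$, weighted by the probability of $T$, sum to $\sum_{\bm x}g(\bm x)\bigotimes_kE_{x_k}$, where
\begin{equation}
g(\bm x)=\E_{T,\bm u}\Bigl[1_{\rm pass}\prod_{k\notin T}\Bigl(1+\frac{b_{\bm u}(x_k)}n\Bigr)\Bigr].
\end{equation}
For every fixed $\bm x$, Chebyshev's inequality shows that the empirical distributions on $T$ and its complement differ by at most $\eta$, except with probability $O(n^{-1/4})$. When they do and the test passes, the product is at most $e^{2C\eta}$. For $n\ge C$, it always lies in $[0,e^C]$. Hence $0\le g\le1+\delta_n$ for all $\bm x$, with $\delta_n\to0$.

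Divide the weighted operators by $1+\delta_n$, and add the failure element
\begin{equation}
\sum_{\bm x}\Bigl(1-\frac{g(\bm x)}{1+\delta_n}\Bigr)\bigotimes_kE_{x_k},
\end{equation}
for which we report $\bm y=0$. This is an exactly normalized, fully separable POVM.

\emph{Information.} At $\bm t=0$, it succeeds with probability $q_n\to1$. Put $\gamma_n=\E\cos(2u/\sqrt n)\to1$. Consider $\int y_jP_{z,\bm y}\,d\bm y$. By Eq.~\eqref{eq:pointer}, its factor at node $j$ is traceless and has trace $\xi^j_k/\sqrt n$ against $X_k$. Its factor at $l\ne j$ has unit trace, and trace $\gamma_nz^l_k$ against $Z_k$. Consequently,
\begin{equation}
\partial_j\E y_j=q_n\sqrt n\,\gamma_n^{|\Nb(j)|},\qquad \E y_j^2=q_n(1+\epsilon).
\end{equation}
The test copies do not contribute to the derivative, by tracelessness. Equation~\eqref{eq:cs} gives $F_{jj}/N\ge(1-o(1))/(1+\epsilon)$ for all $j$. Let $n\to\infty$ and then $\epsilon\to0$, and take a limit point of $F/N\le I$.
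\end{proof}

\subsection{LOCC measurements}

An LOCC protocol might try to imitate this construction by revealing information gradually. It might also hide the disturbance in linear combinations of copies that are no longer needed. We now bound what can be gained in these ways.

\subsubsection{Information and disturbance}

Let $\alpha$ be a state of $N$ qubits. For a Pauli matrix $\sigma$ and $v\in\R^N$, write $\sigma(v)=\sum_kv_k\sigma_k$. The commuting operators $\sigma_1,\dots,\sigma_N$ define random signs in the state $\alpha$. The \emph{predictability} of $\sigma_k$ from a set $U\subseteq[N]$ is
\begin{equation}
\label{eq:pred}
\pi_\sigma(k|U)=\max_g\av{2\sigma_kg-g^2}_\alpha ,
\end{equation}
where $g$ ranges over the real span of $\Id$ and $\{\sigma_l\}_{l\in U}$. It is the squared $L^2$ norm of the projection of $\sigma_k$ onto that span. It lies in $[0,1]$, increases with $U$, and is convex in $\alpha$.

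We measure the remaining information about the $X$ operators by the real symmetric matrix $\Gamma(\alpha)$ with
\begin{equation}
v^\intercal\Gamma v=\inf_{Q=Q^\dagger}\av{(X(v)-iQ)(X(v)+iQ)}_\alpha .
\end{equation}
This is a quadratic form, since it is the squared distance of $X(v)\alpha^{1/2}$ from a real linear subspace. It equals the second moment of $X(v)$ minus a quarter of its quantum Fisher information, a quantity related to the convex roof of the variance~\cite{TP,Yu}.

\begin{lemma}[Disturbance]
\label{lem:gamma}
The map $\Gamma$ is concave, and $\Gamma(\Id/2^N)=I$. With $a_k=\av{X_k}_\alpha$,
\begin{equation}
\Gamma\ge aa^\intercal,\qquad \Gamma_{kk}\le1-\pi_Z(k\,|\,[N]\setminus k).
\end{equation}
\end{lemma}
\begin{proof}
An infimum of linear functions is concave. At the completely mixed state, commutators have zero mean, so $Q=0$ is optimal. The first inequality follows from $\av{A^\dagger A}\ge(\operatorname{Re}\av A)^2$. For the second, take $Q=Y_kg$ with $g$ optimal in Eq.~\eqref{eq:pred}, and use $(X_k-iQ)(X_k+iQ)=\Id+g^2-2Z_kg$.
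\end{proof}

The next lemma shows that two independent nodes, each uncertain about individual signs, are uncertain about \emph{every} linear combination of the products. It is a relative of Fiedler's inequality for Hadamard products~\cite{Fiedler}. Conditioning two parties in opposite orders is also a familiar device for classical interactive protocols~\cite{HLPS}.

\begin{lemma}[Two independent sources]
\label{lem:chol}
Let $\xi,\xi'\in\{\pm1\}^N$ be independent random vectors. Let $d_k$ be the least mean-square error in predicting $\xi_k$ affinely from $\xi_1,\dots,\xi_{k-1}$. Let $d'_k$ be the same for $\xi'_k$ from $\xi'_{k+1},\dots,\xi'_N$. Then, for all $v\in\R^N$,
\begin{equation}
\var\sum_kv_k\xi_k\xi'_k\ge\sum_kv_k^2d_kd'_k .
\end{equation}
\end{lemma}
\begin{proof}
Let $e_k,e'_k$ be the prediction errors. The products $e_ke'_k$ are centered and mutually orthogonal, with squared norms $d_kd'_k$. Moreover, $\E[e_ke'_k\xi_l\xi'_l]=\E[e_k\xi_l]\,\E[e'_k\xi'_l]=\delta_{kl}d_kd'_k$, because the first factor vanishes for $l<k$ and the second for $l>k$. Bessel's inequality gives the claim.
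\end{proof}

\subsubsection{Estimating graph diagonal states}

Let $\phi(n)=\min\{1,2^{1-n}\}$. Given an ordering of a set of nodes, let $n_j$ be the number of neighbors of $j$ that come after $j$.

\begin{lemma}[LOCC, generators]
\label{lem:locc}
For every $N$, every LOCC measurement, and all weights $w_j\ge0$,
\begin{equation}
\label{eq:order}
\sum_jw_jF_{jj}\le N\max_{\text{\rm orderings of }[m]}\ \sum_jw_j\phi(n_j).
\end{equation}
In particular, $(F_{jj}/N)_{j\in[m]}\in3\STAB(G)$.
\end{lemma}
\begin{proof}
We construct a function $\Theta$ of the product state $\omega$ that dominates $\sum_jw_j\av{H_j}_\omega^2$ and is concave in each factor. Its expectation cannot increase along the protocol, so by Eq.~\eqref{eq:fisher} its initial value bounds $\sum_jw_jF_{jj}$.

Write $\Gamma^j=\Gamma(\alpha^{(j)})$. Let $p^l_k=\pi_Z(k|[N]\setminus k)$ in the state $\alpha^{(l)}$, and let $\bm p_k=(p_k^1,\dots,p_k^m)$. Let $b^j$ and $B^j$ be the mean vector and second-moment matrix of the signs $\prod_{l\in\Nb(j)}Z^{(l)}_k$, $k\in[N]$.

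\emph{Uncertainty of the neighbors.} For $A\subseteq\Nb(j)$, put $\xi_k=\prod_{l\in A}Z_k^{(l)}$. The constant and all $\xi_{k'}$ with $k'\ne k$ lie in the tensor product of the spaces $\operatorname{span}\{\Id,Z^{(l)}_{k'}:k'\ne k\}$, $l\in A$. The projection of $\xi_k$ onto this tensor product has squared norm $\prod_{l\in A}p^l_k$. Hence the mean-square error of any affine prediction of $\xi_k$ from other copies is at least $1-\prod_{l\in A}p^l_k$.

Apply Lemma~\ref{lem:chol} to $A$ and $\Nb(j)\setminus A$, and average over a uniformly random $A$. This gives
\begin{equation}
\label{eq:Btilde}
\tilde B^j:=B^j-I+\diag_k\nu_j(\bm p_k)\ \ge\ b^j(b^j)^\intercal,
\end{equation}
where
\begin{equation}
\nu_j(\bm p)=2\prod_{l\in\Nb(j)}\frac{1+p^l}2-\prod_{l\in\Nb(j)}p^l .
\end{equation}
Let $a^j_k=\av{X_k^{(j)}}$. Lemma~\ref{lem:gamma} now yields
\begin{equation}
\label{eq:dominate}
\av{H_j}_\omega^2=(a^j\cdot b^j)^2\le\tr[\Gamma^j\tilde B^j].
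\end{equation}
If $S\subseteq[m]$ contains each $l$ independently with probability $p^l$, then $\nu_j(\bm p)=\E_S\,\phi(|\Nb(j)\setminus S|)$. Thus $\nu_j$ is affine and nondecreasing in each coordinate, and independent of $p^j$.

\emph{A compensating term.} For $S\subseteq[m]$, let $V(S)$ be the maximum of $\sum_{j\notin S}w_j\phi(n_j)$ over orderings of $[m]\setminus S$. Since $\phi$ is nonincreasing,
\begin{equation}
\Lambda(S):=V(S)-\sum_{j\notin S}w_j\phi(|\Nb(j)\setminus S|)\ge0 .
\end{equation}
Let $l\notin S$ and $S'=S\cup\{l\}$. Placing $l$ first shows that $V(S)\ge w_l\phi(|\Nb(l)\setminus S|)+V(S')$. Therefore
\begin{multline}
\Lambda(S)-\Lambda(S')\\
\ge\sum_{j\notin S'}w_j\bigl[\phi(|\Nb(j)\setminus S'|)-\phi(|\Nb(j)\setminus S|)\bigr].
\end{multline}
Extend $\Lambda$ to $[0,1]^m$ by $\Lambda(\bm p)=\E_S\Lambda(S)$. The bracket does not depend on whether $j\in S$. Averaging over $S\subseteq[m]\setminus l$ thus gives
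\begin{equation}
\label{eq:slope}
\partial_l\Lambda(\bm p)+\sum_{j\ne l}w_j(1-p^j)\,\partial_l\nu_j(\bm p)\le0 .
\end{equation}

\emph{The potential.} Define
\begin{equation}
\Theta=\sum_jw_j\tr[\Gamma^j\tilde B^j]+\sum_k\Lambda(\bm p_k).
\end{equation}
It dominates $\sum_jw_j\av{H_j}^2_\omega$ by Eq.~\eqref{eq:dominate}. Fix all factors except $\alpha^{(l)}$. The term $j=l$ is concave, since $\Gamma$ is concave and $\tilde B^l$ is a fixed positive semidefinite matrix. For $j\neq l$, the term $\tr[\Gamma^j(B^j-I)]$ is affine. What remains is an affine function of $p_1^l,\dots,p_N^l$, in which $p^l_k$ has coefficient
\begin{equation}
\partial_l\Lambda(\bm p_k)+\sum_{j\ne l}w_j\Gamma^j_{kk}\,\partial_l\nu_j(\bm p_k).
\end{equation}
This coefficient is nonpositive, by $\Gamma^j_{kk}\le1-p^j_k$ and Eq.~\eqref{eq:slope}. Each $p^l_k$ is convex in $\alpha^{(l)}$, so $\Theta$ is concave in $\alpha^{(l)}$.

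Initially $\Gamma^j=I$, $\tr B^j=N$, and $\bm p_k=0$. Hence $\Theta=NV(\emptyset)$, which proves Eq.~\eqref{eq:order}.

\emph{The factor three.} We have $\phi(n)=\sum_{r\ge1}2^{-r}1_{n\le r}$. For any ordering, greedy coloring from the last node backwards splits $\{j:n_j\le r\}$ into $r+1$ independent sets. Since $\sum_{r\ge1}2^{-r}(r+1)=3$, the vector $(\phi(n_j))_j$ lies in $3\STAB(G)$. This polytope is closed under decreasing coordinates within the nonnegative orthant, so there it is determined by its inequalities with nonnegative weights. Equation~\eqref{eq:order} gives all of these.
\end{proof}

\begin{theorem}[Graph diagonal states]
\label{thm:graph}
Let $G$ be any graph, and consider the loss $\sum_jw_j(\hat t_j-t_j)^2$ with $w_j>0$. Put
\begin{equation}
\kappa=\min_{\bm q\in\STAB(G)}\sum_j\frac{w_j}{q_j}.
\end{equation}
Then
\begin{equation}
\frac\kappa3\le c_\LOCC\le\kappa,\qquad c_\SEP=c_\ALL=\sum_jw_j .
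\end{equation}
The minimax LOCC risk over all graph diagonal states also lies between $(\kappa/3-o(1))/N$ and $(\kappa+o(1))/N$. Parity checks achieve both upper bounds.
\end{theorem}
\begin{proof}
Since $(J^{-1})_{jj}\ge1/J_{jj}$, Lemmas~\ref{lem:risk} and~\ref{lem:locc} give $c_\LOCC\ge\kappa/3$, and $J\le I$ gives $c_\ALL\ge\sum_jw_j$. Parity checks with frequencies $\bm q$ estimate $t_j$ without bias and with variance $(1-t_j^2)/(q_jN)$, up to rounding, at every state. This proves the statements about LOCC.

The matrix $J$ of Lemma~\ref{lem:sep} satisfies $J\le I$ and $J_{jj}=1$, so it fixes the coordinate vector of each generator. Hence the $jj$ entry of $[(1-\lambda)J+\lambda F_0]^{-1}$ is at most $1/(1-\lambda)$. Letting $\lambda\to0$ in Lemma~\ref{lem:risk} gives $c_\SEP\le\sum_jw_j$.
\end{proof}

\begin{corollary}[GHZ diagonal states]
For the complete graph and unit weights,
\begin{equation}
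c_\SEP=c_\ALL=m,\qquad \frac{m^2}{3-2^{2-m}}\le c_\LOCC\le m^2 .
\end{equation}
\end{corollary}
\begin{proof}
Here $\kappa=m^2$, and every ordering has $\sum_j\phi(n_j)=3-2^{2-m}$. Combine Eq.~\eqref{eq:order} with $\sum_j1/J_{jj}\ge m^2/\sum_jJ_{jj}$.
\end{proof}

The largest constant vector in $\STAB(G)$ has entries $1/\chi_f(G)$, where $\chi_f$ is the fractional chromatic number. To reach a common high precision on every generator in the worst case, LOCC therefore needs between $\chi_f/3$ and $\chi_f$ times as many copies as a global measurement. By Eq.~\eqref{eq:mix}, the information bound extends to all $\|\bm t\|_1\le r<1$, for every $N$, with $3$ replaced by $3/(1-r)^2$.

\subsection{Bell diagonal states}

For a single edge, Eq.~\eqref{eq:order} says nothing beyond the quantum Cram\'er-Rao bound, and finer arguments are needed. We use the labeling of Eq.~\eqref{eq:bell}. Bob's quantities carry a prime, so that $H_1=\sum_kX_kX_k'$, $H_2=\sum_kY_kY'_k$, and $H_3=\sum_kZ_kZ'_k$. Product states are written $\omega=\alpha\otimes\beta$.

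\subsubsection{Pauli parity checks}

Parity checks used equally often in the three bases have $F=NI/3$.

\begin{lemma}[One-way LOCC]
\label{lem:oneway}
Every one-way measurement satisfies $\tr F\le N$. So does every adaptive protocol that applies a separable measurement to one copy at a time.
\end{lemma}
\begin{proof}
Let $a_i,b_i\in\R^N$ collect the $i$th Bloch components of the qubits of $\alpha$ and $\beta$. Then $F_{ii}=\E(a_i\cdot b_i)^2$. Given Alice's outcome, $\beta$ averages to the completely mixed state. Since $b_ib_i^\intercal$ is bounded by the second-moment matrix, $\E[b_ib_i^\intercal|\alpha]\le I$. Thus $\tr F\le\E\sum_i\|a_i\|^2\le N$. On a single copy, any product state has $\sum_ia_i^2b_i^2\le1$, and the chain rule for Fisher information gives the second statement.
\end{proof}

With interaction, Alice can defer a choice. She stores some information about $X$ in an ancilla, at the price of a rotation of unknown sign. After hearing from Bob, she reads one collective observable of the ancillas. This disturbs them so little that she can still learn the signs.

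\begin{lemma}[Three messages]
\label{lem:twoway}
There is a $J\in\fF_\LOCC$ with $J\ge\frac{632}{625}\cdot\frac I3$.
\end{lemma}
\begin{proof}
Let $N$ be even and group the copies into pairs. To \emph{couple} a pair, a node prepares an ancilla $P$ in $|+\rangle$ and applies $\exp[-i\vartheta Z_P(X_1+X_2)/2]$. Put $s=\sin\vartheta$ and $c=\cos\vartheta$. In the Heisenberg picture, after taking the expectation in $|+\rangle$, the coupling acts as
\begin{equation}
\label{eq:gadget}
\begin{aligned}
Z_k&\mapsto cZ_k, & Z_PZ_k&\mapsto sY_k,\\
Y_k&\mapsto cY_k, & Y_P&\mapsto sc(X_1+X_2).
\end{aligned}
\end{equation}
The protocol is as follows.
\begin{enumerate}[itemsep=0ex]
\item Alice couples every pair, measures every $Z_k$, and sends the outcomes $z_k$.
\item Bob makes a pointer measurement of $N^{-1/2}\sum_kz_kZ_k'$, with outcome $y_3$. He then couples every pair, measures $Y$ on each of his ancillas, and sends the outcomes $b_P$.
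\item Alice makes a pointer measurement of $(2/N)^{1/2}\sum_Pb_PY_P$, with outcome $y_1$. She then measures every $Z_P$, with outcomes $r_P$, and sends her results.
\item Bob measures every $Y'_k$, with outcomes $o_k$. He computes $y_2=N^{-1/2}\sum_kr_{P(k)}z_ko_k$, where $P(k)$ is the pair containing $k$.
\end{enumerate}

By Eq.~\eqref{eq:pointer}, Bob's pointer measurement, averaged over its outcome, multiplies $X'_k$ and $Y'_k$ by $\gamma=\E\cos(2u/\sqrt N)$, whatever the values $z_k$. Likewise, Alice's multiplies $Z_P$ by $\gamma'=\E\cos(2u\sqrt{2/N})$, whatever the values $b_P$. Equation~\eqref{eq:gadget} then gives
\begin{equation}
\begin{gathered}
\E y_1=\sqrt{2N}\,\gamma s^2c^2\,t_1,\qquad \E y_2=\sqrt N\,\gamma\gamma' sc\,t_2,\\
\E y_3=\sqrt N\,c\,t_3 .
\end{gathered}
\end{equation}

At $\bm t=0$, Bob's qubits are completely mixed and independent of Alice. This remains true after his pointer measurement, averaged over $y_3$. His ancilla measurements have Kraus operators diagonal in the $X$ basis. Hence the signs $b_P$ and $o_k$ are independent and uniform, and $\E y_1^2=\E y_3^2=1+\epsilon$, $\E y_2^2=1$.

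Let $N\to\infty$ and $\epsilon\to0$, and choose $s^2=1/5$. By Eq.~\eqref{eq:cs}, any limit point of $F/N$ has trace at least
\begin{equation}
2s^4c^4+s^2c^2+c^2=\frac{32+100+500}{625}.
\end{equation}
Finally, precede the protocol by an announced random Pauli operator at Alice and an announced random cyclic permutation of the axes at both nodes, the same on all copies. This replaces $F$ by $(\tr F)I/3$.
\end{proof}

\subsubsection{LOCC and separable measurements}

By Lemma~\ref{lem:sep}, separable measurements reach $F_{11}+F_{33}=(2-o(1))N$. To show that LOCC cannot, we use the idea of interrupting a continuous version of the protocol~\cite{Bennett99,CLMO}. Because the copies may be processed at different times, each needs its own stopping time.

\begin{lemma}[LOCC, two nodes]
\label{lem:edge}
For every $N$, every LOCC measurement satisfies $F_{11}+F_{33}\le(2-8\times10^{-7})N$.
\end{lemma}
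\begin{proof}
By Eq.~\eqref{eq:loss}, we must bound $\Delta=\E[\var_\omega H_1+\var_\omega H_3]$ from below at the end of the protocol. Mixing $\alpha$ and $\beta$ with an arbitrarily small amount of white noise preserves the martingale property and changes $\Delta$ arbitrarily little. We may therefore assume that both have full rank throughout. Split each step into binary steps, and interpolate each of these by a Brownian motion on a segment, stopped at its endpoints. Then $\omega_s=\alpha_s\otimes\beta_s$ is a bounded continuous martingale with the same final distribution, and all predictabilities are continuous in the time $s$.

We call $X,Z,X',Z'$ the four \emph{types}, and write $\pi(k|U)$ for the largest of their predictabilities.

\emph{A potential.} For $U\subseteq[N]$, let
\begin{equation}
\Phi_1(U)=\sup_T\av{i[H_3,T]-T^2}_\omega ,
\end{equation}
where $T=\sum_{l\in U}A_l\otimes Z'_l$, with $A_l$ Hermitian on Alice's qubits in $U$. This function is convex in $\omega$, and $0\le\Phi_1\le\var_\omega H_3$ by Robertson's uncertainty relation.

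Let $k\notin U$. Let $g$ be the optimal predictor of $X_k$ from $U$, and let $\zeta$ be $Z'_k$ minus its $L^2$ projection onto $\operatorname{span}\{Z'_l:l\in U\}$. Add $Y_kg\otimes\zeta$ to any admissible $T$. Because $\omega$ is a product and $\av{Z'_l\zeta}=0$ for $l\in U$, the cross terms in $\av{T^2}$ vanish, and only copy $k$ of $H_3$ contributes to the new commutator. The objective increases by
\begin{equation}
\av{2X_kg-g^2}\av{\zeta^2}\ge\pi_X(k|U)\,[1-\pi_{Z'}(k|U)].
\end{equation}
Let $\Phi$ be the sum of $\Phi_1$ and its three images under exchanging $X$ with $Z$ and Alice with Bob. Then $0\le\Phi\le2(\var_\omega H_1+\var_\omega H_3)$, and
\begin{equation}
\label{eq:increment}
\Phi(U\cup k)-\Phi(U)\ge\pi(k|U)\,[1-\pi(k|U)].
\end{equation}

\emph{A growing set of copies.} Let $R$ contain each copy independently with probability $2/3$, independently of the protocol. Start with $U=R$. Whenever some $k\notin U$ has $\pi(k|U)\in[1/8,3/4]$, add the smallest such $k$ to $U$, and repeat before letting time advance. Each addition raises $\Phi$ by at least $7/64$. Between additions, $\Phi$ is a bounded submartingale. By optional stopping, the number $n_*$ of additions satisfies
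\begin{equation}
\label{eq:adds}
\E n_*\le\tfrac{128}7\Delta .
\end{equation}
An addition may make other copies jump over the interval $[1/8,3/4]$. We next control these jumps.

Fix $L=340$. For a type $\sigma$ with second-moment matrix $C$, let $u\in\R^N$ minimize $\|\sigma_k-\sigma(u)\|^2+L|u|^2$, where $\|\cdot\|$ is the $L^2$ norm and $|\cdot|$ the Euclidean norm. Call the minimum $1-h_k$, and put $e_k=\sigma_k-\sigma(u)$. The minimizer is the $k$th column of $C(C+L)^{-1}$. It follows that
\begin{equation}
h_k=\|\sigma(u)\|^2+L|u|^2,
\end{equation}
and that the $e_k$ have Gram matrix $L^2C(C+L)^{-2}\le(L/4)I$.

Initially $h_k=1/(1+L)$. Let $s_k$ be the first time at which $h_k=1/4$ for some type. This time does not depend on $R$. For that type and time, $g=\frac32\sum_{l\in R}u_l\sigma_l$ satisfies
\begin{equation}
\E_R\|g-\sigma(u)\|^2=|u|^2/2\le1/(8L).
\end{equation}
Except with probability $225/(8L)<1/12$, we thus have $\|\sigma_k-g\|\le\sqrt3/2+1/15<\sqrt{7/8}$. Call $k$ \emph{bad} if $s_k<\infty$ and $\pi(k|R)\le1/8$ at time $s_k$. We have shown that the expected number of bad copies is at most $N/12$.

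Call $k$ \emph{skipped} if it is not bad, never enters $U$, and has $\pi(k|R)>1/8$ at the end. Let $s$ be the first time at which $\pi(k|U)\ge1/8$ after all additions made at that time. Let $U^-$ and $U^+$ be the sets before and after those additions. By continuity, $\pi(k|U^-)\le1/8$. Since $k$ is not added, $\pi(k|U^+)>3/4$. Since $k$ is not bad and $R\subseteq U$, we also have $s<s_k$.

For each type, let $\Pi$ be the difference of the projections onto the spans associated with $U^+$ and $U^-$ in Eq.~\eqref{eq:pred}. Its rank is at most $d=|U^+\setminus U^-|$. For some type, $\|\Pi\sigma_k\|^2>5/8>(3/4)^2$. As $\|\sigma(u)\|\le1/2$, this implies $\|\Pi e_k\|>1/4$. The Gram matrix bound gives $\sum_k\|\Pi e_k\|^2\le Ld/4$. Summing over types, these $d$ additions account for at most $16Ld$ skipped copies.

Let $M$ count the copies $k\notin R$ with $\pi(k|R)>1/8$ at the end. Each is bad, added, or skipped, so
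\begin{equation}
\label{eq:Mupper}
\E M\le N/12+(1+16L)\,\E n_* .
\end{equation}

\emph{The final state.} Order the copies by independent uniform labels in $[0,1]$, and apply Lemma~\ref{lem:chol} to $H_1$. Let $q_k$ be the probability that $\pi(k|R\setminus k)>1/8$ at the end. If the label of $k$ lies in $[1/3,2/3]$, then its predecessors and its successors each form a random set of density at most $2/3$. By monotonicity, both $d_k$ and $d_k'$ are then at least $7/8$ with probability at least $1-2q_k$. As $\frac13(\frac78)^2>\frac14$, we obtain $\Delta\ge\frac14\sum_k(1-2q_k)$, and hence
\begin{equation}
\E M=\tfrac13\sum_kq_k\ge N/6-\tfrac23\Delta .
\end{equation}
Together with Eqs.~\eqref{eq:adds} and~\eqref{eq:Mupper}, this gives $N/12\le10^5\Delta$.
\end{proof}

\subsubsection{Separable and Bell state measurements}

Separable measurements capture all the information about two of the parameters, but not about all three.

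\begin{lemma}[Separable measurements, three parameters]
\label{lem:sepall}
There is an $\eta>0$ such that, for every $N$, every separable measurement satisfies $\tr F\le(3-\eta)N$.
\end{lemma}
\begin{proof}
Refine the POVM into product elements, which cannot decrease $F$. For a product state, let $C_i$ and $\Sigma_i$ be the second-moment and covariance matrices of Alice's signs in basis $i$, and define Bob's likewise. Independence gives $\var_\omega H_i\ge\tr[\Sigma_i\Sigma'_i]$. By Eq.~\eqref{eq:loss}, it suffices to rule out
\begin{equation}
\label{eq:small}
\sum_i\tr[\Sigma_i\Sigma_i']\le\delta^8N,\qquad\delta=10^{-4}.
\end{equation}

Let a tilde denote subtraction of the mean, and let $\circ$ be the entrywise product. For $p,q\in\R^N$, expanding the Pauli products gives
\begin{multline}
\operatorname{Im}\av{\tilde X(p)Z_k\tilde Y(q)}_\alpha\\
=[C_3(p\circ q)]_k-p_k[\Sigma_2q]_k-q_k[\Sigma_1p]_k .
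\end{multline}
Up to an overall sign, the same holds for every permutation $(i,j,l)$ of the axes. Let $P,Q$ be real orthogonal projections with columns $P_k,Q_k$, and suppose that $\tr[P\Sigma_i]$ and $\tr[Q\Sigma_j]$ are at most $\epsilon N$, with $\epsilon\le1$. Take $p=P_k$ and $q=Q_k$. Applying Cauchy-Schwarz to the left side and to the last two terms, and summing over $k$, gives
\begin{equation}
\label{eq:triple}
\sum_k\bigl|[C_l(P_k\circ Q_k)]_k\bigr|\le3\sqrt\epsilon\,N .
\end{equation}
Define $\tau(A,B,C)=\sum_{k,k'}A_{kk'}B_{kk'}C_{kk'}$. By the Schur product theorem, it is monotone on positive semidefinite matrices. Thus Eq.~\eqref{eq:triple} implies $\tau(P,Q,\Sigma_l)\le3\sqrt\epsilon N$.

Let $E_i$, $E'_i$, and $D_i$ be the spectral projections onto $\Sigma_i>\delta$, $\Sigma'_i>\delta$, and $\Sigma_i>\delta^4$. Under Eq.~\eqref{eq:small}, each of
\begin{equation*}
\tr[E_j'\Sigma_j],\quad\tr[(I-D_l)\Sigma_l],\quad\tr[E_i\Sigma_i'],\quad\tr[D_l\Sigma_l']
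\end{equation*}
is at most $\delta^4N$. Using the bound on $\tau$ once for each node, we find for $i\ne j$
\begin{multline}
\label{eq:overlap}
\sum_k(E_i)_{kk}(E_j')_{kk}=\tau(E_i,E'_j,I)\\
\le\frac{\tau(\Sigma_i,E_j',I-D_l)+\tau(E_i,\Sigma'_j,D_l)}\delta\le6\delta N .
\end{multline}

Next apply Eq.~\eqref{eq:triple} to $P=I-E_i$ and $Q=I-E_j$, with $\epsilon=\delta$. If $(E_i)_{kk}$ and $(E_j)_{kk}$ are both at most $1/4$, the off-diagonal parts of $P_k$ and $Q_k$ have squared norm at most $3/16$. The $k$th term is then at least $9/16-3/16$, so there are at most $8\sqrt\delta N$ such copies.

Exclude these copies for all three pairs of axes and both nodes. Each remaining copy has two axes at each node with diagonal entry above $1/4$, so $(E_i)_{kk}(E'_j)_{kk}>1/16$ for some $i\ne j$. Summing Eq.~\eqref{eq:overlap} gives $(1-48\sqrt\delta)/16\le36\delta$, which is false.
\end{proof}

\subsubsection{Estimating Bell diagonal states}

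\begin{theorem}[Bell diagonal states]
\label{thm:bell}
For Bell diagonal states,
\begin{equation}
\fF_\to\subsetneq\fF_\LOCC\subsetneq\fF_\SEP\subsetneq\fF_\ALL .
\end{equation}
For the Hilbert-Schmidt loss,
\begin{equation}
c_\ALL=\tfrac34<c_\SEP\le\tfrac98,\qquad c_\LOCC\le\tfrac94\cdot\tfrac{625}{632}<c_\to=\tfrac94 .
\end{equation}
For the loss $(\hat t_1-t_1)^2+(\hat t_3-t_3)^2$ on the phase and bit error rates,
\begin{equation}
c_\ALL=c_\SEP=2<c_\LOCC .
\end{equation}
\end{theorem}
\begin{proof}
The first inclusion is strict by Lemmas~\ref{lem:oneway} and~\ref{lem:twoway}, the second by Lemmas~\ref{lem:sep} and~\ref{lem:edge}, and the third by Lemma~\ref{lem:sepall}, since Bell state measurements have $F=NI$. Averaging the matrix of Lemma~\ref{lem:sep} over cyclic permutations of the axes gives an element $J\ge2I/3$ of $\fF_\SEP$. The risk statements follow from Lemma~\ref{lem:risk} and Theorem~\ref{thm:graph}, using $\tr J^{-1}\ge9/\tr J$ and $(J^{-1})_{11}+(J^{-1})_{33}\ge4/(J_{11}+J_{33})$.
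\end{proof}

\begin{corollary}[Worst-case risk]
Over all Bell diagonal states, the minimax Hilbert-Schmidt risk of one-way LOCC is $(9/4+o(1))/N$, and parity checks attain it. For some $\eta>0$, two-way LOCC achieves risk at most $(9/4-\eta)/N$ at every state, for all large $N$.
\end{corollary}
\begin{proof}
Parity checks with direct inversion have risk $(9-3\|\bm t\|_2^2)/(4N)$~\cite{KQE}. With $c_\to=9/4$, this proves the first statement. By the proof of Lemma~\ref{lem:risk}, there are an $r>0$ and a two-way protocol with risk at most $2.24/N$ on $\|\bm t\|_1\le r$ for all large $N$. Spend $\lceil N^{3/4}\rceil$ copies on a preliminary estimate. Run this protocol if the estimate has $1$-norm at most $3r/4$, and use parity checks otherwise. Project the result onto the physical states. By Hoeffding's inequality, the protocol is chosen when $\|\bm t\|_1>r$, or parity checks when $\|\bm t\|_1<r/2$, only with probability $o(1/N)$.
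\end{proof}

\section{Discussion}

We determined, up to a factor of three, the asymptotic worst-case precision with which LOCC can estimate the generators of any graph diagonal state. Arbitrary quantum memories and unlimited interaction cannot remove the graph-coloring overhead of parity checks. This complements the efficiency of collective protocols at high fidelity~\cite{Wang25,MES}.

Near the completely mixed state, the overhead comes from the order in which the nodes must act. Separable measurements have no such order and pay no overhead, and the same then holds for the larger PPT class. These relaxations can therefore underestimate the asymptotic LOCC risk by an arbitrarily large factor, even for a commuting family of separable states with one qubit per node. For LOCC and separable measurements, this answers the estimation version of the many-copy question of Ref.~\cite{CWY}. It does not address error exponents.

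For Bell diagonal states, beating the worst-case risk of parity checks requires both operations across copies and two-way communication. Our protocol gains about one percent. The gaps proved in Lemmas~\ref{lem:edge} and~\ref{lem:sepall} are far smaller and serve only to establish strictness.

The exact two-way constants remain open, for Bell diagonal states and for general graphs. We also do not know whether $9/8$ is the exact separable constant for the Hilbert-Schmidt loss, or whether Theorem~\ref{thm:graph} has an analog for a loss that weights all $2^m-1$ stabilizers equally.

\end{document}
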